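# A Short Proof of the Outlier Tolerance of Noisy Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) estimates a normal vector to a subspace by minimizing an $\ell_1$ objective over the sphere. Ding et al. (2019) showed that, under a random spherical model in fixed dimensions, its global minimizers have error $O(\sqrt\sigma)$ at noise level $\sigma$, even when $N$ inliers are mixed with on the order of $N^2$ outliers. This paper gives a short proof that applies one concentration inequality to a bounded difference quotient of the objective. The proof uses no critical points or subgradients. It allows $O(N^2)$ outliers at any fixed confidence level, and $O(N^2/\log N)$ outliers at confidence $1-N^{-2}$. We show that this logarithm is necessary, already for a noiseless hyperplane.

## 1. Motivation

Consider the task of recovering a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ from $N$ inliers mixed with $M$ outliers.

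**Low and high relative dimension.** When $d/D$ is small, convex methods such as Outlier Pursuit (Xu et al., 2010) apply. REAPER (Lerman et al., 2015) reaches larger values of $d/D$. In fixed dimensions, the guarantees for both require $M=O(N)$ (Lerman & Maunu, 2018).

DPCP (Tsakiris & Vidal, 2018) is aimed at $d/D$ close to one. For noiseless inliers and uniform outliers, Zhu et al. (2018) proved that it tolerates $M\lesssim N^2/(dD\log^2D)$. Related guarantees for least absolute deviations were obtained earlier by Lerman & Zhang (2014). These are local for $M=o(N^2)$, and global and stable under noise for a fixed outlier fraction.

**Noisy data.** The main theorem of Ding et al. (2019) extends the quadratic tolerance to noisy inliers. Under the random model of Section 2, the angle $\theta^\star$ between a global minimizer and $\mathcal S^\perp$ satisfies

$$\sin\theta^\star\lesssim\frac{\sqrt\sigma}{1-\sqrt\sigma}\quad\text{with high probability when } M\lesssim N^2. \tag{1}$$

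Their proof follows the plan of Zhu et al. (2018). It confines the critical points to two regions, excludes global minimizers from one of them, and then estimates the geometric quantities in the resulting conditions one at a time. Ding et al. (2021) extended the theory to a full basis of $\mathcal S^\perp$. We know of no simpler proof of (1) in the literature.

**Focus of this paper.** We prove (1) by comparing a candidate $b$ with its nearest unit normal $n$ and dividing the difference in objective values by the sine of their angle. After this division, every data point contributes a number in $[-1,1]$, however small the angle. The outliers contribute zero on average. The inliers contribute a positive amount on average once the angle is large compared with the noise. Making these two statements uniform in $b$ proves the theorem.

Our reference statement is the one in the authors' ICML presentation. It abbreviates the guarantee as probability $1-O(N^{-2})$ for $M\le CN^2$. With $C$ independent of $N$, that pairing is false (Proposition 1). We prove the trade-off at every confidence level, which includes the corrected pairing. The Gaussian normalization in Definition 1, the hypotheses of Theorem 1(b), and the functions in Corollary 2 follow the proceedings version as we recall it. No proof below relies on that paper, and we do not treat its separate result on the projected subgradient method.

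## 2. Noisy Dual Principal Component Pursuit

Let $1\le d<D$, and let $P$ and $Q$ be the orthogonal projections onto $\mathcal S$ and $\mathcal S^\perp$. The data are unit vectors: noisy inliers $z_1,\dots,z_N$ and outliers $o_1,\dots,o_M$. The DPCP problem is

$$\min_{\|b\|_2=1} f(b),\qquad f(b):=\sum_{j=1}^N|z_j^\top b|+\sum_{j=1}^M|o_j^\top b|. \tag{2}$$

For a global minimizer $b^\star$, define $\theta^\star\in[0,\pi/2]$ by $\sin\theta^\star=\|Pb^\star\|$.

**Definition 1 (random spherical model).** The outliers are uniform on the unit sphere. The noisy inliers are $z_j=(x_j+e_j)/\|x_j+e_j\|$, where $x_j\sim\mathcal N(0,P/d)$, $e_j\sim\mathcal N(0,\sigma^2I/D)$ and $0\le\sigma<1$. All the vectors $x_j,e_j,o_j$ are independent.

Throughout, $s$ denotes a unit vector of $\mathcal S$ and $n$ a unit vector of $\mathcal S^\perp$. Every unit vector $b\notin\mathcal S^\perp$ has the form

$$b=\sin\theta\,s+\cos\theta\,n,\qquad 0<\theta\le\pi/2.$$

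To each triple $(s,n,\theta)$ we attach the *quotient*

$$q(z):=\frac{|z^\top b|-|z^\top n|}{\sin\theta}.$$

If $b$ is a global minimizer, then $f(b)\le f(n)$, that is,

$$\sum_{j=1}^N q(z_j)+\sum_{j=1}^M q(o_j)\le0. \tag{3}$$

This is the only consequence of optimality that we use.

## 3. Deterministic Global Optimality Analysis

**Lemma 1.** *Every quotient $q$ and every unit vector $z$ satisfy*

$$|q(z)|\le1\qquad\text{and}\qquad q(z)\ge|z^\top s|-\frac{2|z^\top n|}{\sin\theta}.$$

*Proof.* The decomposition of $b$ gives

$$\sin\theta\,|z^\top s|-|z^\top n|\le|z^\top b|\le\sin\theta+|z^\top n|.$$

This proves the second claim and $q(z)\le1$. We also have $n=\cos\theta\,b+\sin\theta\,v$ for the unit vector $v=\sin\theta\,n-\cos\theta\,s$. Hence $|z^\top n|\le|z^\top b|+\sin\theta$, which says that $q(z)\ge-1$. ∎

Section 4 needs only Lemma 1. We pause to note that it also yields the deterministic guarantee of Ding et al., in which the error is a noise level divided by one minus an outlier ratio.

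Write $g(b)=\sum_j|o_j^\top b|$, assume that $\Lambda:=\min_s\sum_j|z_j^\top s|$ is positive, and set

$$R_E=\frac1\Lambda\max_n\sum_j|z_j^\top n|,\qquad R_g=\frac{\max_b g(b)-\min_b g(b)}{\Lambda},$$

$$R_O=\frac1\Lambda\sup_b\Big\|(I-bb^\top)\sum_j\operatorname{sign}(o_j^\top b)\,o_j\Big\|.$$

Here $b$ ranges over the unit sphere and $\operatorname{sign}(0)=0$.

**Theorem 1.** *The following hold for every global minimizer of (2).*

*(a) If $R_O<2/\pi$, then $\sin\theta^\star\le 2R_E/(1-\frac\pi2R_O)$.*

*(b) Let $R_O<1$ and $h(x)=x\sqrt{1-x^2}-R_Ox$. Suppose that $h(x)=2R_E$ has two solutions $t_1<t_2$ in $[0,1]$, and that $2R_E+R_g<t_2$. Then*

$$\sin\theta^\star\le t_1\le\frac{4R_E}{1-R_O}.$$

*In either case, noiseless inliers give $b^\star\in\mathcal S^\perp$.*

*Proof.* Assume $\theta^\star>0$. Along the unit-speed arc from $n$ to $b^\star$, the function $g$ is continuous and piecewise smooth, with derivative at most $\Lambda R_O$ in absolute value. Thus $g(n)-g(b^\star)\le\Lambda\min\{R_O\theta^\star,R_g\}$. Combining this with (3) and Lemma 1 gives

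$$\sin\theta^\star\le2R_E+\min\{R_O\theta^\star,R_g\}. \tag{4}$$

Part (a) follows from $\theta^\star\le\frac\pi2\sin\theta^\star$.

For (b), multiply (4) by $\cos\theta^\star$ and use $\theta\cos\theta\le\sin\theta$ to get $h(\sin\theta^\star)\le2R_E$. Since $h$ is strictly concave, $\sin\theta^\star\notin(t_1,t_2)$. But (4) also gives $\sin\theta^\star<t_2$, so $\sin\theta^\star\le t_1$.

Finally, put $y=\sqrt{1-t_1^2}$. Concavity gives $0\le h'(t_1)=2y-1/y-R_O\le2y-1-R_O$. Therefore $2R_E=t_1(y-R_O)\ge t_1(1-R_O)/2$. ∎

The proof is unchanged if $R_O$ is replaced throughout by an upper bound, such as the one used by Zhu et al. (2018).

## 4. Probabilistic Analysis

The distribution of a noisy inlier $z$ enters only through two numbers,

$$\mu:=\min_s\mathbb E|z^\top s|,\qquad \nu:=\mathbb E\|Qz\|.$$

**Theorem 2.** *Suppose that all data points are independent, the inliers have a common distribution on the unit sphere, and the outliers are uniform on the sphere. Let $t>0$ and $C=260$, and assume that*

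$$\Delta:=\mu-\frac{2\sqrt N+C\sqrt{DM}+t\sqrt{N+M}}{N}>0.$$

*Then, with probability at least $1-e^{-t^2/2}$, every global minimizer of (2) satisfies*

$$\sin\theta^\star\le\frac{2\nu}{\Delta}.$$

### 4.1. Proof of Theorem 2

We use three textbook tools. Below, the $\xi_j$ are i.i.d. and the $\varepsilon_j$ are independent uniform signs.

**(T1) Symmetrization and contraction** (Shalev-Shwartz & Ben-David, 2014, Chapter 26). For a uniformly bounded class of functions $\psi$,

$$\mathbb E\sup_\psi\sum_j\big(\mathbb E\psi(\xi_j)-\psi(\xi_j)\big)\le2\,\mathbb E\sup_\psi\sum_j\varepsilon_j\psi(\xi_j).$$

For a bounded set $T\subset\mathbb R^N$ and 1-Lipschitz functions $\varphi_j:\mathbb R\to\mathbb R$,

$$\mathbb E\sup_{a\in T}\sum_j\varepsilon_j\varphi_j(a_j)\le\mathbb E\sup_{a\in T}\sum_j\varepsilon_ja_j.$$

**(T2) VC classes** (Vershynin, 2018, Section 8.3). Half-spaces of $\mathbb R^D$ have VC dimension $D+1$. A class $\mathcal A$ of VC dimension at most $V$, where $V\ge1$, cuts at most $(em/V)^V$ subsets out of any $m\ge V$ points (Sauer's lemma). It also obeys the uniform law of large numbers

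$$\mathbb E\sup_{A\in\mathcal A}\big|\#\{j\le M:\xi_j\in A\}-M\,\mathbb P(\xi_1\in A)\big|\le21\sqrt{VM}. \tag{5}$$

The appendix recalls the short proof of (5), with this constant.

**(T3) Bounded differences** (McDiarmid, 1989). If a function $G$ of $L$ independent variables changes by at most $2$ when any one variable is changed, then $\mathbb P(G\le\mathbb EG-t\sqrt L)\le e^{-t^2/2}$.

For $0<r\le1$, let $\mathcal Q_r$ be the set of quotients with $\sin\theta\ge r$. Quotients depend continuously on $(s,n,\theta)$. Infima over $\mathcal Q_r$ may therefore be taken over a countable subfamily, which settles measurability.

**Lemma 2 (inliers).** $\ \mathbb E\inf_{q\in\mathcal Q_r}\sum_jq(z_j)\ge N(\mu-2\nu/r)-2\sqrt N$.

*Proof.* By Lemma 1, each $q\in\mathcal Q_r$ satisfies

$$q(z)\ge\psi_s(z):=\max\{|z^\top s|-2\|Qz\|/r,\,-1\},$$

and $\mathbb E\psi_s(z)\ge\mu-2\nu/r$. For fixed $z_j$, the number $\psi_s(z_j)$ is a 1-Lipschitz function of $z_j^\top s$. So (T1) gives

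$$\mathbb E\sup_s\sum_j\big(\mathbb E\psi_s(z_j)-\psi_s(z_j)\big)\le2\,\mathbb E\sup_s\sum_j\varepsilon_jz_j^\top s\le2\,\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|\le2\sqrt N.\qquad∎$$

**Lemma 3 (outliers).** $\ \mathbb E\inf_{q\in\mathcal Q_r}\sum_jq(o_j)\ge-C\sqrt{DM}$.

*Proof.* Rotation invariance gives $\mathbb Eq(o_1)=0$. Since $|q|\le1$, we have $q=-1+\int_{-1}^1\mathbf 1\{q>u\}\,du$. Hence

$$\sum_jq(o_j)=\int_{-1}^1\Big(\#\{j:q(o_j)>u\}-M\,\mathbb P\big(q(o_1)>u\big)\Big)\,du. \tag{6}$$

Each level set is built from four half-spaces:

$$\{q>u\}=\bigcup_{\alpha=\pm1}\ \bigcap_{\beta=\pm1}\{o:\ o^\top(\alpha b-\beta n)>u\sin\theta\}.$$

By Sauer's lemma, these sets cut at most $(25e)^{4(D+1)}<2^{25(D+1)}$ subsets out of any $25(D+1)$ points. Their VC dimension is therefore less than $25(D+1)$. Applying (5) under the integral in (6), and using $D\ge2$, we obtain

$$\mathbb E\sup_q\Big|\sum_jq(o_j)\Big|\le42\sqrt{25(D+1)M}\le C\sqrt{DM}.\qquad∎$$

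*Proof of Theorem 2.* We may assume $2\nu/\Delta<1$. Fix $r\in(2\nu/\Delta,1]$ and let

$$G:=\inf_{q\in\mathcal Q_r}\Big(\sum_jq(z_j)+\sum_jq(o_j)\Big).$$

Lemmas 2 and 3 give

$$\mathbb EG\ge N(\mu-\Delta)-2\sqrt N-C\sqrt{DM}=t\sqrt{N+M}.$$

Because $|q|\le1$, changing one data point changes $G$ by at most $2$. Thus $\mathbb P(G\le0)\le e^{-t^2/2}$ by (T3).

By (3), the existence of a global minimizer with $\sin\theta^\star\ge r$ forces $G\le0$. As $r\downarrow2\nu/\Delta$, the events that such a minimizer exists increase to the event that the conclusion fails. ∎

### 4.2. The Random Spherical Model

It remains to estimate $\mu$ and $\nu$.

**Lemma 4.** *Under Definition 1,*

$$\mu\ge\sqrt{\tfrac2{\pi d}}\;\mathbb E\|Pz\|\ge\sqrt{\tfrac2{\pi d}}\,(1-\nu)\qquad\text{and}\qquad\nu\le2\sqrt\sigma.$$

*If $d\ge2$, then also $\nu\le2\sigma\sqrt{1-d/D}$.*

*Proof.* The vectors $P(x+e)$ and $Q(x+e)$ are independent isotropic Gaussians in $\mathcal S$ and $\mathcal S^\perp$. Call their norms $A$ and $B$. Then $A\ge\|\gamma\|/\sqrt d$, where $\gamma$ is $P(x+e)$ rescaled to a standard Gaussian in $\mathcal S$. Also $\mathbb EB^2=\sigma^2(1-d/D)$.

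The direction of $\gamma$ is uniform and independent of $(A,B)$, so

$$\mathbb E|z^\top s|=\frac{\mathbb E|\gamma^\top s|}{\mathbb E\|\gamma\|}\,\mathbb E\|Pz\|\ge\sqrt{\tfrac2{\pi d}}\;\mathbb E\|Pz\|.$$

Together with $\|Pz\|\ge1-\|Qz\|$, this proves the bounds on $\mu$.

For $d\ge2$, use $\|Qz\|=B/\sqrt{A^2+B^2}\le B/A$. The mean of $\sqrt d/\|\gamma\|$ equals $\sqrt\pi$ when $d=2$. It is at most $\sqrt3$ when $d\ge3$, because $\mathbb E\|\gamma\|^{-2}=1/(d-2)$. Hence $\nu\le2\sigma\sqrt{1-d/D}\le2\sqrt\sigma$.

For $d=1$, use $\|Qz\|\le\sqrt{B/(2A)}$, together with $\mathbb E\sqrt B\le\sqrt\sigma$ and $\mathbb E\|\gamma\|^{-1/2}\le1+4/\sqrt{2\pi}<2\sqrt2$. ∎

We now obtain (1), with explicit dependence on the dimensions and the confidence level.

**Corollary 1.** *There is an absolute constant $C_1$ with the following property. Under Definition 1, let $t>0$ and suppose that*

$$N^2\ge C_1d\,\big(N(1+t^2)+M(D+t^2)\big). \tag{7}$$

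*Then, with probability at least $1-e^{-t^2/2}$, every global minimizer satisfies*

$$\sin\theta^\star\le8\sqrt{d\sigma}\le8\sqrt d\,\frac{\sqrt\sigma}{1-\sqrt\sigma}.$$

*If $d\ge2$, it also satisfies $\sin\theta^\star\le8\sigma\sqrt{d(D-d)/D}$.*

*In particular, for $N\ge2$ these bounds hold with probability at least $1-N^{-2}$ whenever*

$$N\ge10C_1d\log N\qquad\text{and}\qquad M\le\frac{N^2}{10C_1d\,(D+\log N)}.$$

*Proof.* By Lemma 4, it suffices to show $\sin\theta^\star\le4\sqrt d\,\nu$. This is trivial if $\nu\ge1/4$. Otherwise $\mu\ge0.59/\sqrt d$. For $C_1$ large enough, (7) makes the term subtracted from $\mu$ in $\Delta$ at most $0.09/\sqrt d$. Then $\Delta\ge1/(2\sqrt d)$ and Theorem 2 applies. For the last assertion, take $t=2\sqrt{\log N}$. ∎

The result can also be written through the $F$-distribution, as in the finite-sample analysis of Ding et al. Let $F$ be the distribution function of the $F$-law with $(D-d,d)$ degrees of freedom, and set

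$$\rho(\sigma)=(1-\sigma)F(1/\sigma),\qquad\delta(\sigma)=\sqrt\sigma+\sqrt{(1-\sigma)\big(1-F(1/\sigma)\big)}.$$

**Corollary 2.** *Under Definition 1 with $\sigma>0$, let $t>0$ be such that the denominator below is positive. With probability at least $1-e^{-t^2/2}$, every global minimizer satisfies*

$$\sin\theta^\star\le\frac{2\delta(\sigma)}{\sqrt{\frac2{\pi d}}\,\rho(\sigma)-\frac{2+t}{\sqrt N}-\frac{(C\sqrt D+t)\sqrt M}{N}}.$$

*Proof.* In the notation of Lemma 4, $B^2/A^2\le\sigma^2W$, where $W$ has distribution function $F$. Thus $\|Qz\|^2\le\sigma$ with probability at least $F(1/\sigma)$. It follows that $\mathbb E\|Pz\|\ge\mathbb E\|Pz\|^2\ge\rho(\sigma)$ and $\nu^2\le1-\rho(\sigma)\le\delta(\sigma)^2$. Apply Lemma 4 and Theorem 2. ∎

### 4.3. Confidence versus Number of Outliers

The logarithm in Corollary 1 cannot be removed.

**Proposition 1.** *Under Definition 1, let $\sigma=0$ and $d=D-1$. There are $p\in(0,1)$ and $K>0$, depending only on $D$, with the following property. If $M\ge KN$, then with probability at least $p^{\lceil N^2/M\rceil}$ no global minimizer is normal to $\mathcal S$.*

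*Proof.* Fix $s$ and $n$, and let $\zeta_j=|o_j^\top n|-|o_j^\top s|$. These variables are i.i.d., bounded, centered and nondegenerate. By the central limit theorem, there are $p\in(0,1)$ and $m_0\ge1$ such that a sum of $m\ge m_0$ of them exceeds $\sqrt{2m}$ with probability at least $p$.

Split the outliers into $k=\lceil N^2/M\rceil$ blocks of nearly equal size. For $K$ large enough, each block has size at least $\max\{m_0,M/(2k)\}$. With probability at least $p^k$, every block sum exceeds $\sqrt{M/k}$, and then $\sum_j\zeta_j>\sqrt{kM}\ge N$. On this event,

$$f(\pm n)-f(s)\ge\sum_j\zeta_j-N>0.\qquad∎$$

So when $M$ is a fixed positive multiple of $N^2$, the failure probability stays bounded away from zero. A failure probability of $O(N^{-2})$ forces $M=O(N^2/\log N)$.

### 4.4. Comparison with the State of the Art

**The proof.** The earlier route needs a description of all critical points and a second argument to discard those near $\mathcal S$. It then needs separate tail bounds for the four quantities behind $\Lambda$, $R_E$, $R_O$ and $R_g$. The proof of Theorem 2 replaces these steps with the triangle inequality, two bounds in expectation, and one application of (T3). In exchange, it says nothing about critical points other than global minimizers.

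**The bounds.** At a fixed confidence level and for $N\gtrsim d$, Corollary 1 allows $M\lesssim N^2/(dD)$. This removes the factor $\log^2D$ from the noiseless guarantee of Zhu et al. (2018). Recovery is exact at $\sigma=0$. For $d\ge2$ the error bound is linear in $\sigma$, a dependence that Lerman & Zhang (2014) obtained for fixed outlier fractions.

**Sources of the ideas.** The decomposition of $b$ and the quantities of Section 3 come from Zhu et al. (2018) and Ding et al. (2019). Differentiating along a geodesic toward the true subspace appears in Maunu et al. (2019). Lemma 2 is a truncated form of the symmetrization and contraction estimate for the permeance statistic in Lerman et al. (2015). Identity (6) is the classical device behind Koksma's inequality, and discrepancy bounds were brought to DPCP by Tsakiris & Vidal (2018). VC arguments for a related $\ell_1$ problem on the sphere appear in Bai et al. (2019). What this paper adds is the use of a single bounded quotient for inliers and outliers together.

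## Appendix. The Uniform Law (5)

The argument is the classical one, based on the packing bound of Dudley (1978). Let $T\subset\{0,1\}^M$ be the set of indicator vectors that $\mathcal A$ induces on the sample. Symmetrization bounds the left side of (5) by $2\,\mathbb E\max_{a\in T}|\varepsilon^\top a|$. We condition on the sample.

For $k\ge0$, choose a maximal set $T_k\subset T$ with pairwise Euclidean distances greater than $2^{-k}\sqrt M$, and write $|T_k|=e^{xV}$. Draw $m=\lceil4^k(2x+1)V\rceil$ coordinates independently and uniformly. Two distinct members of $T_k$ agree on all of them with probability at most $e^{-(2x+1)V}$. Some draw therefore separates all pairs, and Sauer's lemma gives $e^{xV}\le(em/V)^V$. Hence

$$x\le1+k\log4+\log(2x+2)\le2+k\log4+x/2,$$

so $x\le4+3k$.

The set $T_0$ is a single point, and $T_k=T$ for large $k$. Link each point of $T_k$ to a point of $T_{k-1}$ within distance $2^{1-k}\sqrt M$. For any $J$ vectors $v$ of norm at most $R$, the exponential moment bound gives $\mathbb E\max_v|\varepsilon^\top v|\le R\sqrt{2\log(2J)}$. Summing over the levels of links and using Jensen's inequality,

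$$\mathbb E\max_{a\in T}|\varepsilon^\top a|\le\sqrt M+\sum_{k\ge1}2^{1-k}\sqrt{(10+6k)VM}\le(1+2\sqrt{22})\sqrt{VM}.$$

Since $2(1+2\sqrt{22})<21$, this proves (5). ∎
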